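\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{url,cite}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE A Topological Dichotomy for Overlapping Schwarz Decomposition of Well-Conditioned Quadratic Programs on Bounded-Degree Graphs}
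\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the bounded-degree graphs on which overlapping Schwarz decomposition solves constrained quadratic programs (QPs) with subproblems of bounded size. We consider convex QPs whose subproblems are uniquely solvable and uniformly well conditioned. Subdomains are expanded by a common number of hops, and their solutions may be combined with partition-of-unity weights. The deciding property is local amenability: every finite subgraph can be broken into bounded pieces by deleting a small fraction of its edges. If the graph has this property, suitable bounded subdomains give a contraction factor that decays exponentially with the overlap and does not depend on the problem size. No weights are needed if the graph has strongly sublinear separators, as trees and planar networks do. If the graph lacks the property, there is a fixed condition number at which, for every bound on the subproblem size, some QP makes every such decomposition diverge. The divergence rate grows exponentially with the overlap. On expanders, this happens even if each subproblem may contain 99\% of the nodes.
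\end{abstract}

\section{Introduction}
Optimization problems in control, stochastic programming, and energy systems are often indexed by a graph. {\it Overlapping Schwarz} schemes cover the graph with subdomains, solve a subproblem on each, and exchange primal-dual boundary values. They descend from the restricted additive Schwarz method \cite{cai}, which converges on every graph for M-matrices \cite{frommer}. The Karush--Kuhn--Tucker (KKT) matrices of constrained problems are not of this type, and their analysis relies instead on {\it exponential decay of sensitivity} \cite{shin-unc,source,shin-nlp,na}.

For constrained quadratic programs (QPs), Shin, Anitescu, and Zavala \cite{source} bounded the convergence factor by a product of two terms. One decays exponentially with the overlap. The other measures the coupling between a subdomain and its surroundings, and it can grow with the graph. They noted that this growth is polynomial on grids but may defeat the estimate on scenario trees. Later analyses of related schemes assume polynomial growth of the graph \cite{ni,emirov}, and \cite{ni} explicitly excludes trees. All of these conditions are only sufficient. They leave open whether topology can really prevent the scheme from scaling and, if so, which topologies do.

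This paper answers both questions. We assume bounded degree and the solvability and conditioning hypotheses of \cite{source}, in the form given in Definition \ref{def:reg}. Subdomains are expanded by $\omega$ hops, partition-of-unity weights are allowed, and errors are measured in the Euclidean norm. We show that bounded subdomains suffice for every condition number if and only if the graph is {\it locally amenable} (Theorem \ref{thm:main}).
\begin{itemize}
\item On a locally amenable graph, suitable subdomains give a contraction factor $O(\kappa\sqrt{\omega+1}\,e^{-\omega/\kappa})$, where $\kappa$ is the condition number, whatever the growth of the graph. With strongly sublinear separators, the unweighted algorithm of \cite{source} attains $O(\kappa(\omega+1)e^{-\omega/\kappa})$ on a suitable partition (Theorem \ref{thm:conv} and Proposition \ref{prop:sep}).
\item On any other graph, there are equality-constrained QPs of fixed condition number on which the error grows by a factor $e^{\Omega(\omega+1)}$ per iteration, for every decomposition within a given size bound (Theorems \ref{thm:div} and \ref{thm:finite}).
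\item On a single finite graph, one expansion parameter determines, up to a polynomial, the largest condition number that subdomains of a given size can handle (Theorem \ref{thm:finite}).
\end{itemize}

The main difficulty is to prove divergence for all decompositions at once. We use a family of control problems on which the iteration depends holomorphically on a complex parameter. For real parameters, positivity forces divergence, but the problems are not uniformly well conditioned. A harmonic measure estimate transfers the divergence to well-conditioned problems at a fixed distance from the real axis.

Local amenability is known in coarse geometry as uniform local amenability \cite{brodzki}, and Elek \cite{elek} proved that it is equivalent to Yu's property A. The passage from unweighted to weighted cuts in Lemma \ref{lem:scatter} follows an idea from \cite{elek,romero}; see also \cite{dvorak}. Amenability also characterizes efficient coordination in network games \cite{hutchcroft}, and the effect of domain geometry on Schwarz methods for the Laplace equation is studied in \cite{ciaramella}. We know of no earlier necessary and sufficient condition for the scheme considered here.

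Section \ref{sec:alg} describes the algorithm. Section \ref{sec:main} proves the convergence and divergence theorems and then combines them. Section \ref{sec:ex} applies the results to specific graph classes.

{\it Notation}. Euclidean norms and induced norms are written $\Vert\cdot\Vert$, and $\mathrm{i}$ is the imaginary unit. Inequalities between vectors are componentwise. The principal submatrix of $M$ on an index set $B$ is $M[B,B]$, and $\sigma_{\min}$ denotes the smallest singular value.

{\it Setting}. The {\it parent graph} $\mathcal{G}(\mathcal{V},\mathcal{E})$ has degree at most $\Delta$, where $\Delta\geq2$. It may be infinite or disconnected, so it can represent a family of networks. For finite nonempty $V\subseteq\mathcal{V}$, distances are taken in the subgraph induced by $V$. For $U\subseteq V$, let $N_r[U]$ be the set of nodes within distance $r$ of $U$, let $N(U):=N_1[U]\setminus U$, and let $\partial_VU$ be the set of edges between $U$ and $V\setminus U$. We study
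\begin{align*}
P_V(\bd_V):\;\min_{\bx_V}\;&\tfrac12\bx_V^\top\bQ_V\bx_V-\bff_V^\top\bx_V\\
\text{s.t.}\;&\bA_V^{\mathcal{E}}\bx_V=\bg_V^{\mathcal{E}},\quad\bA_V^{\mathcal{I}}\bx_V\geq\bg_V^{\mathcal{I}}.
\end{align*}
Each variable and each constraint belongs to a node. The matrix $\bQ_V$ is symmetric, and the blocks $Q_{i,j}$ and $A_{i,j}$ vanish unless $i$ and $j$ are equal or adjacent. Multipliers are signed so that $\bQ_V\bx_V+\bA_V^\top\blambda_V=\bff_V$. As in \cite{source}, we write $z_i:=(x_i,\lambda_i)$, $d_i:=(f_i,g_i)$, and
\[
H_{i,j}:=\begin{bmatrix}Q_{i,j}&A_{j,i}^\top\\A_{i,j}&0\end{bmatrix}.
\]
The subscript $U$ restricts a vector or matrix to $U$. The vector $\bz_{-U}$ is the restriction of $\bz$ to $N(U)$, and $\bH_{-U}$ has the block rows in $U$ and the block columns in $N(U)$. The {\it subproblem} on $U$ is $P_U(\bd_U-\bH_{-U}\bz_{-U})$, with primal-dual solution mapping $\bz_U^*(\cdot)$. The solution of the full problem is $\bz^\dag$.

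\section{Overlapping Schwarz Algorithm}\label{sec:alg}
A {\it decomposition of $V$ with overlap} $\omega\in\{0,1,\dots\}$ is a finite family of triples $(V_k,W_k,p_k)$ with $p_k>0$ and
\[
N_\omega[V_k]\subseteq W_k\subseteq V,\qquad\sum_{k:\,i\in V_k}p_k=1\quad(i\in V).
\]
Its {\it size} is $\max_k|W_k|$. It is {\it standard} if $W_k=N_\omega[V_k]$ for all $k$. It is {\it unweighted} if all $p_k=1$, so that the sets $V_k$ partition $V$.

\begin{algorithm}\caption{Overlapping Schwarz with weights}\label{alg}
\begin{algorithmic}[1]
\Require $\bz^{(0)}$, $\{(V_k,W_k,p_k)\}_k$
\For{$\ell=0,1,\dots$}
\State $\bz^{(\ell,k)}=\bz^*_{W_k}(\bd_{W_k}-\bH_{-W_k}\bz^{(\ell)}_{-W_k})$ for all $k$
\State $z_i^{(\ell+1)}=\sum_{k:\,i\in V_k}p_k\,z_i^{(\ell,k)}$ for all $i\in V$
\EndFor
\end{algorithmic}
\end{algorithm}

In the unweighted case, Algorithm \ref{alg} is the algorithm of \cite{source}, and the standard expansion is the one proposed there. The {\it load} of a decomposition is
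\[
\chi:=\max_{j\in V}\sum_{k:\,j\in N(W_k)}p_k.
\]
It counts, with weights, the subproblems that use a given node as boundary data. In a standard decomposition, $j\in N(W_k)$ implies that $V_k$ contains a node at distance exactly $\omega+1$ from $j$. Each such node carries total weight one. Hence standard decompositions satisfy
\begin{equation}\label{eq:load}
\chi\leq\Delta^{\omega+1}.
\end{equation}

\section{Main Results}\label{sec:main}
We first bound the contraction factor in terms of the load. We then construct decompositions of small load on locally amenable graphs and prove divergence in the presence of expansion.

\subsection{Preliminaries}
\begin{definition}\label{def:reg}
Let $\kappa>1$. The problem $P_V(\bd_V)$ is $\kappa$-regular if $\bQ_V\succeq0$ and the following hold for some $\overline\sigma>0$.
\begin{itemize}
\item[(a)] $\Vert\bH_V\Vert\leq\overline\sigma$.
\item[(b)] For every $U\subseteq V$ and every $\bz_{-U}$, the subproblem on $U$ has a unique primal-dual solution.
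\item[(c)] At each such solution, $\sigma_{\min}(\bH_U[B,B])\geq\overline\sigma/\kappa$. Here the basis $B$ indexes all primal variables and the multipliers of all active constraints, including equalities.
\end{itemize}
\end{definition}
This corresponds to Assumptions 2 and 4 of \cite{source}, with two differences. Our bases always contain all primal variables and active constraints, and $\overline\sigma$ bounds the whole KKT matrix. We set $\rho:=(\kappa-1)/(\kappa+1)\leq e^{-2/\kappa}$.

\begin{definition}\label{def:amen}
For an integer $S\geq1$, let
\[
h(S):=\sup_F\;\min_{U\subseteq F,\;1\leq|U|\leq S}\frac{|\partial_FU|}{|U|},
\]
where $F$ ranges over the finite nonempty subsets of $\mathcal{V}$. The graph $\mathcal{G}$ is locally amenable if $h(S)\to0$ as $S\to\infty$.
\end{definition}
The function $h$ is nonincreasing. By repeatedly removing a minimizing set from what remains of $F$, we obtain:
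\begin{equation}\label{eq:peel}
\parbox{0.8\linewidth}{every finite $F$ has a partition into sets of at most $S$ nodes that cuts at most $h(S)|F|$ edges.}
\end{equation}
Conversely, a partition that cuts at most $\varepsilon|F|$ edges has a part $U$ with $|\partial_FU|\leq2\varepsilon|U|$. Definition \ref{def:amen} therefore agrees with the description in the abstract.

\begin{lemma}\label{lem:assemble}
Let $\be$ be a real or complex vector on $V$. For each $k$, let $\bu^k$ be a vector on $V_k$ with $\Vert\bu^k\Vert\leq\beta\Vert\be_{-W_k}\Vert$. Then $u_i:=\sum_{k:\,i\in V_k}p_ku_i^k$ satisfies $\Vert\bu\Vert\leq\beta\sqrt\chi\,\Vert\be\Vert$.
\end{lemma}
\begin{proof}
Jensen's inequality at each node gives
\[
\Vert\bu\Vert^2\leq\sum_kp_k\Vert\bu^k\Vert^2\leq\beta^2\sum_{j\in V}\Vert e_j\Vert^2\!\!\sum_{k:\,j\in N(W_k)}\!\!p_k.\qedhere
\]
\end{proof}

The next lemma combines the piecewise affine path argument of \cite{source}, polynomial approximation of the inverse \cite{demko}, and the usual finite-overlap argument of domain decomposition \cite{toselli}.

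\begin{lemma}\label{lem:contract}
For a $\kappa$-regular problem and any decomposition, $\Vert\bz^{(\ell+1)}-\bz^\dag\Vert\leq\alpha\Vert\bz^{(\ell)}-\bz^\dag\Vert$, where
\begin{equation}\label{eq:alpha}
\alpha:=2\kappa\sqrt\chi\,\rho^{\lfloor\omega/2\rfloor}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $k$, write $W:=W_k$ and $\be:=\bz^{(\ell)}-\bz^\dag$, and let
\[
\bd(s):=\bd_W-\bH_{-W}(\bz^\dag_{-W}+s\be_{-W}),\quad s\in[0,1].
\]
The KKT conditions of $P_W(\bd(0))$ are those of the full problem at the nodes of $W$. Thus $\bz_W^*(\bd(0))=\bz_W^\dag$.

For each basis $B$ that occurs on this segment, let $G_B$ be $\bH_W[B,B]^{-1}$ padded with zeros. The values of $s$ at which $G_B\bd(s)$ satisfies the KKT conditions are described by affine inequalities, so they form a closed interval. Finitely many such intervals cover $[0,1]$. We cut $[0,1]$ at their endpoints and sum the increments of the unique solution. This yields
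\begin{equation}\label{eq:path}
\bz^{(\ell,k)}-\bz_W^\dag=-G\bH_{-W}\be_{-W},
\end{equation}
where $G$ is a convex combination of the matrices $G_B$.

Let $q:=\lfloor\omega/2\rfloor$ and $\widetilde{\bH}:=\bH_W[B,B]$. A rescaled Chebyshev polynomial $R$ of degree $q$ satisfies $R(0)=1$ and $|R|\leq2\rho^q$ on $[\overline\sigma^2/\kappa^2,\overline\sigma^2]$. With $\pi(t):=(1-R(t^2))/t$,
\[
\widetilde{\bH}^{-1}=\pi(\widetilde{\bH})+\widetilde{\bH}^{-1}R(\widetilde{\bH}^2).
\]
The last term has norm at most $2\kappa\rho^q/\overline\sigma$. The polynomial $\pi$ is zero or has degree less than $\omega$, so $\pi(\widetilde{\bH})$ does not couple nodes at distance $\omega$ or more. The vector $\bH_{-W}\be_{-W}$ is supported at distance at least $\omega$ from $V_k$, and its norm is at most $\overline\sigma\Vert\be_{-W}\Vert$. Hence the restriction of \eqref{eq:path} to $V_k$ has norm at most $2\kappa\rho^q\Vert\be_{-W}\Vert$. Lemma \ref{lem:assemble} completes the proof.
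\end{proof}

The bound \eqref{eq:load} is too weak to make \eqref{eq:alpha} small unless $\kappa$ is close to one. We need a load that is subexponential in $\omega$.

\subsection{Convergence Analysis}
In this subsection, $\mathcal{G}$ is locally amenable and $V$ is finite. For a given $\omega$, we set
\begin{equation}\label{eq:const}
\begin{gathered}
r:=2\omega+2,\quad D:=\Delta^{2\omega+3},\quad m:=5+4\ln D,\\
S_\omega:=\min\{S:h(S)\leq1/(16D^3)\}.
\end{gathered}
\end{equation}
These numbers do not depend on $V$. Every ball of radius $r$ has at most $D$ nodes. The {\it clusters} of $X\subseteq V$ are the connected components of the graph on $X$ that joins nodes at distance at most $r$ in $V$. We call $X$ {\it scattered} if each cluster has at most $S_\omega$ nodes.

\begin{lemma}\label{lem:scatter}
There is a random scattered set $X$ such that $\mathbb{P}(i\in X)\geq1/4$ for all $i\in V$.
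\end{lemma}
\begin{proof}
We first show that any $F\subseteq V$ becomes scattered after at most $|F|/(16D)$ nodes are deleted. Apply \eqref{eq:peel} to $N_r[F]$, which has at most $D|F|$ nodes. For each cut edge, choose one endpoint and delete the nodes of $F$ within distance $r$ of it. At most $h(S_\omega)D^2|F|\leq|F|/(16D)$ nodes are deleted. If two remaining nodes are within distance $r$, a shortest path between them lies in $N_r[F]$ and contains no cut edge. Each remaining cluster thus lies in one part of the partition.

By the minimax theorem, it now suffices to find, for any weights $\mu_i\geq0$, a scattered set $X$ with $\mu(X)\geq\mu(V)/4$. For each integer $t$, define the level
\[
F_t:=\{i\in V:(4D)^t\leq\mu_i<(4D)^{t+1}\}.
\]
Let $Y$ be the union of the even levels or of the odd levels, whichever is heavier. Then $\mu(Y)\geq\mu(V)/2$. We make two deletions from $Y$.

First, delete every node within distance $r$ of a node of $Y$ in a higher level. A node $i$ causes at most $D$ such deletions, each of weight at most $\mu_i/(4D)$. The loss is at most $\mu(Y)/4$.

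Second, make each level $F_t\subseteq Y$ scattered as above. The loss in $F_t$ is at most $(4D)^{t+1}|F_t|/(16D)\leq\mu(F_t)/4$.

Every cluster of the remaining set $X$ lies in a single level, so $X$ is scattered. Moreover, $\mu(X)\geq\mu(Y)/2\geq\mu(V)/4$.
\end{proof}

\begin{lemma}\label{lem:random}
There is a random partition of $V$ into sets of at most $S_\omega$ nodes such that each ball $N_{\omega+1}[j]$ meets at most $m$ parts in expectation.
\end{lemma}
\begin{proof}
Let $X_1,X_2,\dots$ be independent copies of the set in Lemma \ref{lem:scatter}. They cover $V$ almost surely. The parts are the nonempty sets $C\setminus(X_1\cup\dots\cup X_{t-1})$, where $t\geq1$ and $C$ is a cluster of $X_t$.

Any two nodes of $N_{\omega+1}[j]$ are within distance $r$, so this ball meets at most one cluster of each $X_t$. It therefore meets at most $T$ parts, where $T$ is the first index by which it is covered. Since $\mathbb{P}(T>t)\leq\min\{1,D(3/4)^t\}$, we have $\mathbb{E}T\leq\lceil\log_{4/3}D\rceil+4\leq m$.
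\end{proof}

A single partition can achieve nearly the same bound at all nodes simultaneously. We use two classical tools. The Beck--Fiala theorem \cite{beck} concerns a 0--1 matrix with at most $L$ ones per column. It states that any real vector can be rounded, entry by entry to its floor or ceiling, so that its product with each row changes by at most $L$. The Lov\'asz local lemma \cite{alon} concerns events of probability at most $p$, each mutually independent of all but at most $n-1$ others. It states that all of them can be avoided if $epn\leq1$.

\begin{lemma}\label{lem:round}
There is a partition of $V$ into sets of at most $S_\omega$ nodes such that each ball $N_{\omega+1}[j]$ meets at most $108\,m\ln(DS_\omega)$ parts.
\end{lemma}
\begin{proof}
Let $p_C$ be the probability that $C$ is a part of the partition in Lemma \ref{lem:random}. Form a 0--1 matrix with one column for each $C$ with $p_C>0$ and two rows for each node $j$. One row records whether $j\in C$, and the other whether $C$ meets $N_{\omega+1}[j]$. Each column has at most $L:=2DS_\omega$ ones.

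Round the numbers $2Lp_C$ to integers $n_C$ by the Beck--Fiala theorem, and take $n_C$ copies of each $C$. Every node lies in at least $L$ copies, and every ball meets at most $2Lm+L\leq3Lm$ copies.

Let $t:=6\ln(DS_\omega)$. We claim that some subfamily of the copies covers $V$ and has at most $18mt$ members meeting any one ball. If $t\geq L$, the whole family qualifies. Otherwise, keep each copy independently with probability $t/L$. Node $j$ is uncovered with probability at most $e^{-t}$. The number of kept copies meeting its ball has mean at most $3mt$. By the Chernoff bound, it exceeds $18mt$ with probability at most $(e/6)^{18mt}\leq e^{-t}$.

The union of these two events is determined by at most $3Lm$ copies, each of which meets at most $L$ balls. The local lemma applies because
\[
e\cdot2e^{-t}\cdot3L^2m\leq66\,m/(DS_\omega)^4\leq1,
\]
where the last step uses $D\geq8$. This proves the claim. Assigning each node to one kept copy that contains it gives the partition.
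\end{proof}

\begin{theorem}[Size-Independent Convergence]\label{thm:conv}
Let $\mathcal{G}$ be locally amenable, let $\omega\geq0$, and define $D$, $m$, and $S_\omega$ by \eqref{eq:const}. Every finite $V\subseteq\mathcal{V}$ has
\begin{itemize}
\item[(a)] a standard decomposition with $\chi\leq m$, and
\item[(b)] an unweighted standard decomposition with $\chi\leq108\,m\ln(DS_\omega)$.
\end{itemize}
Both have overlap $\omega$ and size at most $DS_\omega$, and neither depends on the problem data. With either one, every $\kappa$-regular problem on $V$ satisfies
\[
\Vert\bz^{(\ell)}-\bz^\dag\Vert\leq\big(2\kappa\sqrt\chi\,\rho^{\lfloor\omega/2\rfloor}\big)^\ell\,\Vert\bz^{(0)}-\bz^\dag\Vert.
\]
\end{theorem}
\begin{proof}
For (a), take the triples $(C,N_\omega[C],p_C)$ with $p_C>0$, where $p_C$ is as in the proof of Lemma \ref{lem:round}. For (b), expand the partition of Lemma \ref{lem:round}. If $j\in N(W_k)$, then $V_k$ meets $N_{\omega+1}[j]$. The load bounds thus follow from Lemmas \ref{lem:random} and \ref{lem:round}. Also, $|W_k|\leq D|V_k|\leq DS_\omega$. Lemma \ref{lem:contract} gives the error bound.
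\end{proof}

In (a), the load is linear in $\omega$ however slowly $h$ decays. In (b), the load is $e^{o(\omega)}$ whenever $h(S)$ decays faster than every power of $1/\ln S$, because then $\ln S_\omega=D^{o(1)}$.

The averaging in (a) can be replaced by drawing a fresh partition from Lemma \ref{lem:random} at each iteration. Taking expectations in the proof of Lemma \ref{lem:assemble} shows that the bound with $\chi=m$ then holds for the root-mean-square error.

\subsection{Divergence Analysis}
For edge weights $c_{ij}=c_{ji}\geq0$ on the subgraph induced by $V$, let $v_i:=\sum_jc_{ij}$ and $\vol(U):=\sum_{i\in U}v_i$. We define the {\it expansion at size $S$} by
\begin{equation}\label{eq:eta}
\eta_V(S):=\max_{c\neq0}\;\min_{\substack{U\subseteq V,\;|U|\leq S\\\vol(U)>0}}\frac{c(\partial_VU)}{\vol(U)}\in[0,1],
\end{equation}
with $\eta_V(S):=0$ if $V$ spans no edge. The maximum exists because the inner minimum is scale invariant and upper semicontinuous in $c$.

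Throughout this subsection, $0<\eta\leq\eta_V(S)$ and $c$ is a maximizer. Let $M_{ij}:=c_{ij}/\sqrt{v_iv_j}$ if $c_{ij}>0$, and let $M_{ij}:=0$ otherwise. Let $\psi\geq0$ be the unit vector with entries proportional to $\sqrt{v_i}$. Then $M\psi=\psi$. The following is a form of the discrete Cheeger inequality \cite{dodziuk}.

\begin{lemma}\label{lem:cheeger}
$\Vert M\Vert\leq1$, and $\Vert M_W\Vert\leq1-\eta^2/2$ if $|W|\leq S$.
\end{lemma}
\begin{proof}
Let $W\subseteq V$, and suppose that $\theta:=\Vert M_W\Vert>0$. Since $M_W$ is symmetric and nonnegative, $\theta$ has a nonnegative unit eigenvector $\xi$, and $\xi_i=0$ wherever $v_i=0$. Set $\varphi_i:=\xi_i/\sqrt{v_i}$ on the support of $\xi$ and $\varphi_i:=0$ elsewhere in $V$. Summing over edges,
\[
\sum c_{ij}(\varphi_i\pm\varphi_j)^2=1\pm\theta.
\]
In particular, $\theta\leq1$. If $|W|\leq S$, apply \eqref{eq:eta} to the sets $\{i:\varphi_i^2>s\}$ and integrate over $s>0$. With the Cauchy--Schwarz inequality, this gives
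\[
\eta\leq\sum c_{ij}|\varphi_i^2-\varphi_j^2|\leq\sqrt{1-\theta^2}.
\]
Hence $\theta\leq\sqrt{1-\eta^2}\leq1-\eta^2/2$.
\end{proof}

For $a\in[0,1]$ and $b\in(0,1/8]$, consider the QP
\begin{equation}\label{eq:test}
\min_{\bx,\by}\;\frac b2\big(\Vert\bx\Vert^2+\Vert\by\Vert^2\big)\quad\text{s.t.}\quad(aI-M)\bx+b\by=0.
\end{equation}
It describes the control of a steady reaction--diffusion process, with one scalar state $x_i$ and one scalar input $y_i$ at each node. Its primal-dual solution is $\bz^\dag=0$. Writing such an optimality system in complex form is a classical device; see, e.g., \cite{benamou}.

\begin{lemma}\label{lem:test}
Problem \eqref{eq:test} is $(5/b)$-regular with $\overline\sigma=3$. Let $\zeta:=a+\mathrm{i}b$ and $\bw:=\bx+\mathrm{i}\blambda$. One step of Algorithm \ref{alg} maps $\bw$ to $E(\zeta)\bw$, where
\begin{equation}\label{eq:E}
(E(\zeta)\bw)_i:=\!\!\sum_{k:\,i\in V_k}\!\!p_k\big((\zeta I-M_{W_k})^{-1}M_{-W_k}\bw_{-W_k}\big)_i.
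\end{equation}
\end{lemma}
\begin{proof}
Diagonalizing $aI-M_U$ shows that $\bH_U$ is orthogonally similar to a direct sum of matrices
\[
\begin{bmatrix}b&0&t\\0&b&b\\t&b&0\end{bmatrix},\qquad|t|\leq2.
\]
Their eigenvalues are $b$ and $(b\pm\sqrt{5b^2+4t^2})/2$, whose absolute values lie in $[3b/5,3]$. This proves regularity.

The KKT conditions of the subproblem on $W$ are the rows in $W$ of
\[
b\bx+(aI-M)\blambda=0,\quad\by=-\blambda,\quad(aI-M)\bx+b\by=0,
\]
with the values outside $W$ held fixed. Eliminating $\by$ gives $(\zeta I-M_W)\bw_W=M_{-W}\bw_{-W}$, and \eqref{eq:E} follows.
\end{proof}

The next theorem allows the decomposition to change between iterations and the subdomains to have arbitrary shapes. For $\Theta\geq2$, define
\begin{equation}\label{eq:kappa0}
\Lambda:=\ln\frac{4\sqrt\Theta}{\eta^2},\qquad\kappa_0(\eta,\Theta):=\frac{40}{\eta^2}\ln\frac{64\Lambda}{\eta^2}.
\end{equation}

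\begin{theorem}[Divergence Under Expansion]\label{thm:div}
Let $0<\eta\leq\eta_V(S)$. Fix a sequence of decompositions of $V$ of size at most $S$, one for each iteration. Suppose that the one used at iteration $\ell$ has overlap $\omega_\ell$ and load at most $\Theta^{\omega_\ell+1}$. Let $b:=5/\kappa_0(\eta,\Theta)$ and $\tau_\ell:=\sum_{t<\ell}(\omega_t+1)$. Then there is $a\in[0,1]$ such that, on the $\kappa_0(\eta,\Theta)$-regular problem \eqref{eq:test}, the iterates started at $(\bx,\by,\blambda)=(\psi,0,0)$ satisfy
\[
\limsup_{\ell\to\infty}\frac{\ln\Vert\bz^{(\ell)}-\bz^\dag\Vert}{\tau_\ell}\geq\frac{\eta^2}{16}.
\]
For standard decompositions, the load condition always holds with $\Theta=\Delta$.
\end{theorem}
\begin{proof}
The last statement is \eqref{eq:load}. Let $\varepsilon:=\eta^2/8$ and $\zeta_0:=1-\varepsilon$. Then $b=\varepsilon/\ln(8\Lambda/\varepsilon)\leq1/8$. Consider the rectangle
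\[
\mathcal{R}:=\{\zeta\in\mathbb{C}:|\operatorname{Re}\zeta-\zeta_0|\leq\varepsilon,\;|\operatorname{Im}\zeta|\leq b\}.
\]
Let $E_\ell(\zeta)$ be the matrix \eqref{eq:E} of iteration $\ell$, and set
\[
\phi_\ell(\zeta):=\psi^\top E_{\ell-1}(\zeta)\cdots E_0(\zeta)\psi,\qquad\ell\geq1.
\]

{\it Step 1: an upper bound on $\mathcal{R}$.} By Lemma \ref{lem:cheeger}, every expanded subdomain $W$ has $\Vert M_W\Vert\leq1-4\varepsilon$. On $\mathcal{R}$, we have $|\zeta|\geq1-2\varepsilon$. Thus $(\zeta I-M_W)^{-1}$ is holomorphic near $\mathcal{R}$ and has norm at most $1/(2\varepsilon)=4/\eta^2$ on $\mathcal{R}$. Since $\Vert M_{-W}\Vert\leq1$, Lemma \ref{lem:assemble} gives
\[
\Vert E_\ell(\zeta)\Vert\leq4\eta^{-2}\Theta^{(\omega_\ell+1)/2}\leq e^{\Lambda(\omega_\ell+1)}.
\]
Hence $\phi_\ell$ is holomorphic near $\mathcal{R}$, and
\begin{equation}\label{eq:upper}
|\phi_\ell(\zeta)|\leq e^{\Lambda\tau_\ell},\qquad\zeta\in\mathcal{R}.
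\end{equation}

{\it Step 2: a lower bound at the center.} Let $W=W_k$ belong to iteration $\ell$. For real $\zeta\in\mathcal{R}$,
\[
(\zeta I-M_W)^{-1}M_{-W}=\sum_{n\geq0}\zeta^{-n-1}M_W^nM_{-W}.
\]
All terms are entrywise nonnegative, and therefore so is $E_\ell(\zeta_0)$. The terms with $n<\omega_\ell$ vanish in the rows of $V_k$, because $N(W)$ is at distance at least $\omega_\ell+1$ from $V_k$. At $\zeta=1$, the series maps $\psi_{-W}$ to $\psi_W$, because $M\psi=\psi$. Comparing the series at $\zeta_0$ and at $1$ term by term, we obtain
\[
E_\ell(\zeta_0)\psi\geq\zeta_0^{-(\omega_\ell+1)}\psi\geq e^{\varepsilon(\omega_\ell+1)}\psi.
\]
Nonnegativity allows us to iterate this inequality, so
\begin{equation}\label{eq:lower}
\phi_\ell(\zeta_0)\geq e^{\varepsilon\tau_\ell}.
\end{equation}

{\it Step 3: transfer to well-conditioned problems.} Let $\nu$ be the harmonic measure on the boundary of $\mathcal{R}$, seen from $\zeta_0$. It is a probability measure with $u(\zeta_0)\leq\int u\,d\nu$ for every continuous function $u$ that is subharmonic near $\mathcal{R}$, and equality holds if $u$ is harmonic \cite{ransford}. The function
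\[
\cosh\big((\operatorname{Re}\zeta-\zeta_0)/b\big)\cos\big((\operatorname{Im}\zeta)/b\big)
\]
is harmonic, positive on $\mathcal{R}$, and equal to one at $\zeta_0$. On the two vertical sides, it is at least $e^{\varepsilon/b}/4$. These sides therefore have measure at most $4e^{-\varepsilon/b}=\varepsilon/(2\Lambda)$.

The function $u_\ell:=\tau_\ell^{-1}\ln\max\{1,|\phi_\ell|\}$ is continuous and subharmonic near $\mathcal{R}$. By \eqref{eq:upper} and \eqref{eq:lower}, $0\leq u_\ell\leq\Lambda$ on $\mathcal{R}$ and $u_\ell(\zeta_0)\geq\varepsilon$. Writing $\Gamma$ for the two horizontal sides, we conclude that
\begin{equation}\label{eq:horizontal}
\int_\Gamma u_\ell\,d\nu\geq\varepsilon-\Lambda\frac{\varepsilon}{2\Lambda}=\frac\varepsilon2.
\end{equation}
By the reverse Fatou lemma, the same bound holds for $\limsup_\ell u_\ell$. Some $\zeta\in\Gamma$ thus has $\limsup_\ell u_\ell(\zeta)\geq\varepsilon/2$. Since $\phi_\ell(\bar\zeta)=\overline{\phi_\ell(\zeta)}$, we may take $\zeta=a+\mathrm{i}b$, where $a\in[1-2\varepsilon,1]$. For this $a$, Lemma \ref{lem:test} gives $\Vert\bz^{(\ell)}\Vert\geq\Vert\bw^{(\ell)}\Vert\geq|\phi_\ell(\zeta)|$, and the result follows.
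\end{proof}

The exponents in \eqref{eq:upper} and \eqref{eq:lower} are both proportional to $\tau_\ell$. This is why one condition number serves for all overlaps.

Two natural remedies help little. First, irregular subdomains of load at most $\overline\chi\geq2$ are covered by $\Theta=\overline\chi$. For fixed $\eta$, a decomposition that handles all $\kappa$-regular problems must therefore have a load that is doubly exponential in $\kappa$.

Second, damping by a factor $\theta\in(0,1]$ replaces $E_\ell$ by $(1-\theta)I+\theta E_\ell$. Bound \eqref{eq:upper} is unchanged. Bound \eqref{eq:lower} holds with exponent $\theta\varepsilon\tau_\ell$, because $1-\theta+\theta s\geq s^\theta$ for $s>0$. The proof then gives divergence with $b=\varepsilon/\ln(8\Lambda/(\theta\varepsilon))$.

\subsection{Characterization of Scalable Topologies}
We return to Algorithm \ref{alg} with a fixed decomposition. On a single finite graph, $\eta_V(S)$ controls both convergence and divergence.

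\begin{theorem}[Threshold on a Finite Graph]\label{thm:finite}
Let $V\subseteq\mathcal{V}$ be finite, and let $S\geq1$.
\begin{itemize}
\item[(a)] If $8\Delta\kappa^2\eta_V(S)<1$, there is a standard decomposition of size at most $S$ with which Algorithm \ref{alg} converges linearly on every $\kappa$-regular problem on $V$.
\item[(b)] If $0<\eta\leq\eta_V(S)$, there is a single equality-constrained, $\kappa_0(\eta,\Delta)$-regular problem on $V$ with the following property. For every overlap $\omega$ and every standard decomposition of size at most $S$, the iteration matrix of Algorithm \ref{alg} has spectral radius at least $e^{\eta^2(\omega+1)/20}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take any edge weights $c$. Repeatedly apply \eqref{eq:eta} to the weights of the edges among the remaining nodes, and remove a minimizing set. When no weight remains, split the remaining nodes into singletons. The resulting parts have at most $S$ nodes. The cut edges have weight at most $\eta_V(S)\vol(V)$, which is a fraction $2\eta_V(S)$ of the total weight.

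By the minimax theorem, some random partition into sets of at most $S$ nodes cuts each edge with probability at most $2\eta_V(S)$. Use its possible parts as subdomains with $\omega=0$, weighted by their probabilities. In each partition, the number of parts $C$ with $j\in N(C)$ is at most the number of cut edges at $j$. Hence $\chi\leq2\Delta\eta_V(S)$, and \eqref{eq:alpha} is less than one.

(b) Neighborhoods stop growing after $|V|$ hops. Moreover, $N_{|V|}[V_k]$ has no outgoing edges, so \eqref{eq:eta} rules out $\omega\geq|V|$. For each remaining $\omega$, merge equal subdomains. The standard decompositions of size at most $S$ then form the compact polytope
\[
\Big\{p\geq0:\sum_{C\ni i}p_C=1\text{ for all }i\in V\Big\},
\]
where $C$ ranges over the nonempty sets with $|N_\omega[C]|\leq S$.

Let $b:=5/\kappa_0(\eta,\Delta)$. For each $\omega$ and $p$, Theorem \ref{thm:div} gives $a$ such that $E(a+\mathrm{i}b)$ has spectral radius at least $e^{\eta^2(\omega+1)/16}$. By continuity, the spectral radius for this $a$ exceeds $e^{\eta^2(\omega+1)/20}$ in a neighborhood of $p$. By compactness, finitely many values of $a$ serve all pairs $(\omega,p)$.

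Place the corresponding problems \eqref{eq:test} side by side on $V$, with separate variables. They share $b$ and $\overline\sigma$, so the combined problem is $\kappa_0(\eta,\Delta)$-regular. Its iteration matrix is the direct sum of the individual ones, which proves the claim.
\end{proof}

For fixed $\Delta$ and small $\eta=\eta_V(S)$, the critical condition number thus lies between constant multiples of $\eta^{-1/2}$ and $\eta^{-2}\ln(1/\eta)$. The problem in (b) may have many variables per node, whereas the one in Theorem \ref{thm:div} has two. In return, (b) also rules out decompositions that are chosen after the problem data are seen.

We can now state the main result.

\begin{theorem}[Topological Dichotomy]\label{thm:main}
For a parent graph of degree at most $\Delta$, the following are equivalent.
\begin{itemize}
\item[(i)] The graph is locally amenable.
\item[(ii)] For every $\omega$, there is $S$ such that every finite $V$ has a standard decomposition with overlap $\omega$ and size at most $S$ that has the following property. For all $\kappa>1$ and all $\kappa$-regular problems on $V$, each step of Algorithm \ref{alg} multiplies the Euclidean error by at most
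\[
2\kappa\sqrt{5+4(2\omega+3)\ln\Delta}\;\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lfloor\omega/2\rfloor}.
\]
\item[(iii)] For every $\kappa>1$, there is $S$ such that every $\kappa$-regular problem on every finite $V$ has some standard decomposition of size at most $S$ with which Algorithm \ref{alg} converges to $\bz^\dag$ from every initial point.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{thm:conv}(a) shows that (i) implies (ii). For fixed $\kappa$, the factor in (ii) tends to zero as $\omega\to\infty$, so (ii) implies (iii).

Suppose that (i) fails, and let $h_\infty:=\lim_Sh(S)>0$. For every $S$, there is a finite $V$ in which all sets $U$ with $|U|\leq S$ satisfy $|\partial_VU|\geq h_\infty|U|/2$. Unit edge weights give $\eta_V(S)\geq\eta:=h_\infty/(2\Delta)$, and $\eta$ does not depend on $S$. By Theorem \ref{thm:finite}(b), statement (iii) fails for $\kappa=\kappa_0(\eta,\Delta)$.
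\end{proof}

Statement (iii) asks for no rate and lets the decomposition depend on the data. The theorem shows that this weak form of scalability already implies the uniform exponential rate in (ii).

\section{Examples}\label{sec:ex}
A graph has {\it strongly sublinear separators} if there are $C_0,\delta>0$ such that, in every induced subgraph on $n$ nodes, deleting at most $C_0n^{1-\delta}$ nodes leaves components of at most $2n/3$ nodes. This holds for trees, for planar graphs \cite{lipton}, and for graphs that exclude a fixed minor \cite{ast}.

\begin{proposition}\label{prop:sep}
Let $\mathcal{G}$ have strongly sublinear separators. There is $C=C(\Delta,C_0,\delta)$ such that, for every $\omega$, every finite $V$ has an unweighted standard decomposition with overlap $\omega$ and size at most $C^{\omega+1}$ whose contraction factor on every $\kappa$-regular problem is at most $C\kappa(\omega+1)\rho^{\lfloor\omega/2\rfloor}$.
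\end{proposition}
\begin{proof}
As in \cite{lipton}, take a finite $F$ and repeatedly delete a separator from each component with more than $S$ nodes. Splitting a component of $n$ nodes costs at most $C_0n^{-\delta}$ deletions per node, and the components containing a given node shrink geometrically. At most $C_0S^{-\delta}|F|/(1-(2/3)^\delta)$ nodes are deleted in total.

Treating the deleted nodes as singletons gives a partition that cuts $O(S^{-\delta})|F|$ edges. Thus $h(S)=O(S^{-\delta})$, and \eqref{eq:const} gives $\ln(DS_\omega)=O(\omega+1)$. Theorem \ref{thm:conv}(b) now applies with $\chi=O((\omega+1)^2)$.
\end{proof}

On these graphs, the algorithm of \cite{source} therefore contracts with overlap $O(\kappa\ln(2\kappa))$ and a suitable partition, whatever the size of $V$. This includes scenario trees of bounded branching, provided that the problem is $\kappa$-regular in the chosen scaling of the variables.

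For the opposite behavior, let $V$ induce a $\Delta$-regular graph on $n$ nodes whose second largest adjacency eigenvalue is at most $(1-\gamma)\Delta$. For $\Delta\geq3$, random regular graphs satisfy this with a fixed $\gamma>0$ and with probability tending to one. The standard bound $|\partial_VU|\geq\gamma\Delta|U|(1-|U|/n)$ then holds; see \cite{hoory} for both facts. Hence $\eta_V(S)\geq\gamma/100$ for $S\leq0.99n$.

By Theorem \ref{thm:finite}(b), there is a QP on this graph, with condition number independent of $n$, for which every standard decomposition diverges unless some subproblem contains more than 99\% of the nodes. Expanders can have arbitrarily large girth, in which case their balls of any fixed radius are those of a regular tree. Scalability therefore cannot be decided from neighborhoods of a fixed radius.

\section{Conclusions}
For uniformly regular constrained QPs on bounded-degree graphs, weighted overlapping Schwarz with standard subdomains of bounded size handles every condition number exactly when the graph is locally amenable. On such graphs, overlap improves the contraction factor exponentially. On all others, it can accelerate divergence exponentially.

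Two questions remain open. We do not know whether one fixed unweighted partition suffices on every locally amenable graph; our proof gives this when $h(S)$ decays faster than every power of $1/\ln S$. The exponents $1/2$ and $2$ in the finite threshold also do not match. Finally, the divergence results concern the Schwarz iteration itself. They do not cover Krylov acceleration, coarse corrections, or modified subproblems.

\end{document}
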